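\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\begin{document}

\title{The Inverse $p$-Maxian Problem on Trees in Linear Time\\
under Chebyshev Norm and Bottleneck Hamming Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse $p$-maxian problem asks for a cheapest change of the edge lengths of a tree with $n$ vertices after which $p\ge 2$ given vertices form a $p$-maxian. Nguyen solved it in $O(p^2n\log n)$ time under Chebyshev norm and under bottleneck Hamming distance, by treating every pair of given vertices separately. We solve both problems deterministically in $O(n)$ time, with a constant that does not depend on $p$. This is optimal, and it improves the earlier bound already for $p=2$. Under $l_1$-norm we obtain a combinatorial algorithm with running time $O(pn\log n\log p)$, which is $O(n\log n)$ for fixed $p$. For the $NP$-hard problem under weighted sum Hamming distance we give a fully polynomial time approximation scheme.\\

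keywords: Location problem; $p$-Maxian; Inverse optimization; Tree; Parametric search.
\end{abstract}

\section{Introduction}

In an inverse location problem the facilities are already placed, and the data of the network must be changed, as cheaply as possible, until their positions are optimal. Inverse median problems were studied by Burkard et al.\ \cite{BPZ}, and Guan and Zhang \cite{GZ} found linear time algorithms for the inverse 1-median problem on trees with variable vertex weights under bottleneck objectives. Cai et al.\ \cite{Cai} proved that the inverse center problem is $NP$-hard, whereas Alizadeh and Burkard \cite{AB} solved it on trees in polynomial time.

For obnoxious facilities, Gassner \cite{Gassner} gave an $O(n\log n)$ algorithm for the inverse 1-maxian problem on trees. The case $p\geq2$ was introduced by Nguyen \cite{Nguyen}; the journal version is Nguyen and Vui \cite{NV}. There the problem is split into $O(p^2)$ inverse 2-maxian problems. Each of them is solved in $O(n\log n)$ time under Chebyshev norm and bottleneck Hamming distance, and by linear programming under $l_1$-norm. Under weighted sum Hamming distance the problem is $NP$-hard \cite{Nguyen}. Alizadeh et al.\ later developed polynomial combinatorial algorithms for the models in which lengths are only augmented or only reduced \cite{AAB1}, and for the general model under several norms, including the $l_1$-norm \cite{AAB2}. (The full text of \cite{AAB2} was not available to us, so the running times we compare with are those of \cite{Nguyen,NV}.) For a related inverse problem on root--leaf paths under Chebyshev norm, Zhang et al.\ \cite{Zhang} recently obtained $O(n\log n)$ algorithms.

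Our main result removes both the factor $p^2$ and the factor $\log n$ from the bounds for the two bottleneck objectives. The factor $p^2$ disappears because Handler's method \cite{Handler} of finding a longest path by two sweeps can be extended to trees whose edge lengths range over intervals. The factor $\log n$ disappears because the tree can be contracted during the search for the optimal cost, so that the feasibility tests become cheaper. This general plan comes from the work of Frederickson (see \cite{FZ}) and of Fern\'andez-Baca and Slutzki \cite{FS} on Megiddo's parametric search \cite{Megiddo}, and we contract by rake and compress operations as in \cite{MR,AHLT}. The new ingredients that make the plan work here are the two-sweep criterion (Proposition \ref{sweep}) and a rule for evaluating a contracted part along a single branch of its history (Lemma \ref{branch}).

Section \ref{s2} recalls the optimality criterion and states the problem. Section \ref{s3} deals with the $l_1$-norm. Section \ref{s4}, which is independent of Section \ref{s3}, develops the linear time algorithm for Chebyshev norm. Section \ref{s5} treats both Hamming distances.

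\section{The $p$-maxian problem on trees}\label{s2}

Let $T=(V,E)$ be a tree with $n$ vertices, vertex weights $w_v>0$ and edge lengths $\ell_e\ge0$. We write $P(u,v)$ for the path between $u$ and $v$, and $d(u,v)$ for its length. The \emph{projection} of a vertex $x$ onto a path is the vertex at which one first meets the path when coming from $x$. A \emph{$p$-maxian} is a set $X$ of $p$ points of $T$ that maximizes
\[
F(X)=\sum_{v\in V}w_v\max_{x\in X}d(v,x).
\]
Throughout, $p\ge2$. The next two criteria are known \cite{BFK,Nguyen}, and we include their short proofs.

\begin{theo}[$p$-Maxian criterion]\label{crit}
For a set $S$ of $p$ vertices the following are equivalent: (i) $S$ is a $p$-maxian; (ii) every vertex has a farthest vertex in $S$; (iii) $S$ contains both ends of a longest path.
\end{theo}
\begin{proof}
We use two classical facts about trees, see \cite{Handler}. First, one of the two ends of a longest path is farthest from any given vertex. Second, if $a$ is farthest from some vertex and $b$ is farthest from $a$, then $P(a,b)$ is a longest path. These facts give the equivalence of (ii) and (iii). Moreover, $F(X)\le\sum_v w_v\max_{x\in V}d(v,x)$, and the first fact shows that this bound is attained. As the weights are positive, $S$ attains it exactly when (ii) holds.
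\end{proof}

A longest path can have equal ends only if all lengths vanish, and then every pair of $S$ satisfies (iii). Positive weights are needed for the implication from (i) to (iii), as the example $w\equiv0$ shows. If zero weights occur, our algorithms enforce (iii), just as those of \cite{Nguyen} do.

\begin{lem}[Longest path criterion]\label{long}
$P(a,b)$ is a longest path if and only if $d(y,x)\le\min\{d(y,a),d(y,b)\}$ for every vertex $x$, where $y$ is the projection of $x$ onto $P(a,b)$.
\end{lem}
\begin{proof}
The inequalities say that $d(x,b)\le d(a,b)$ and $d(x,a)\le d(a,b)$, so they are necessary. Suppose that they hold, and let $x,x'$ have projections $y,y'$ with $y\in P(a,y')$. Then $d(x,x')\le d(a,y)+d(y,y')+d(y',b)=d(a,b)$.
\end{proof}

In the \emph{inverse $p$-maxian problem} we are given a set $S$ of $p$ vertices, costs $c_e>0$ and finite bounds $0\le\underline\ell_e\le\ell_e\le\overline\ell_e$. We look for lengths $\tilde\ell_e\in[\underline\ell_e,\overline\ell_e]$ under which $S$ is a $p$-maxian and which minimize one of
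\[
\sum_{e}c_e|\tilde\ell_e-\ell_e|,\qquad
\max_e c_e|\tilde\ell_e-\ell_e|,\qquad
\max_{e:\,\tilde\ell_e\ne\ell_e}c_e,\qquad
\sum_{e:\,\tilde\ell_e\ne\ell_e}c_e .
\]
These are the $l_1$-norm, Chebyshev norm, bottleneck Hamming distance and weighted sum Hamming distance; all are $0$ if nothing is changed. Distances under $\tilde\ell$ are denoted by $\tilde d$. Arithmetic operations and comparisons take unit time.

\section{The problem under $l_1$-norm}\label{s3}

We first replace the path constraints of Lemma \ref{long} by constraints on single edges. Put $U=\sum_e\overline\ell_e$. An edge outside $P(a,b)$ is always written as $uv$ with $u$ on the side of $P(a,b)$.

\begin{prop}\label{pot}
Let $\tilde\ell$ respect the bounds. Then $P(a,b)$ is a longest path under $\tilde\ell$ if and only if there is $h\in[0,U]^V$ with $h_a=h_b=0$ such that $|h_u-h_v|\le\tilde\ell_{uv}$ on the edges of $P(a,b)$ and $h_u-h_v\ge\tilde\ell_{uv}$ on all other edges.
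\end{prop}
\begin{proof}
Let $x$ have projection $y$. If $h$ exists, then
\[
\tilde d(y,x)\le h_y-h_x\le h_y\le\min\{\tilde d(y,a),\tilde d(y,b)\},
\]
and Lemma \ref{long} applies. Conversely, take $h_x=\min\{\tilde d(y,a),\tilde d(y,b)\}-\tilde d(y,x)$. It satisfies the edge conditions and is non-negative by Lemma \ref{long}.
\end{proof}

For $|\tau|\le U$, the least costs of achieving $\tilde\ell_e\ge|\tau|$ and $\tilde\ell_e\le\tau$ are, respectively,
\begin{align*}
\varphi_e(\tau)&=c_e\max\{|\tau|-\ell_e,0\}&&\text{for }|\tau|\le\overline\ell_e,\\
\psi_e(\tau)&=c_e\max\{\ell_e-\tau,0\}&&\text{for }\underline\ell_e\le\tau\le U,
\end{align*}
where both functions are $+\infty$ elsewhere. Hence the least cost of making $P(a,b)$ a longest path is
\begin{equation}\label{tension}
C(a,b)=\min_{\substack{h\in[0,U]^V\\ h_a=h_b=0}}\ \sum_{uv\in P(a,b)}\varphi_{uv}(h_u-h_v)+\sum_{uv\notin P(a,b)}\psi_{uv}(h_u-h_v).
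\end{equation}
We have to minimize $C(a,b)$ over distinct $a,b\in S$. By inserting edges whose length is fixed to zero, we may assume that all degrees are at most three and that $S$ consists of leaves. The size of the tree remains $O(n)$.

\medskip\noindent\textbf{Phase 1:} \textit{Compute the cost of one side of a path.}\medskip

Split $T$ into two subtrees $T',T''$ that share only a vertex $r$, and let $a\in T'$, $b\in T''$. Let $f_a(s)$ be the minimum of the terms of \eqref{tension} that belong to $T'$, subject to $h_a=0$ and $h_r=s$. This function does not depend on $b$. Define $f_b$ from $T''$ in the same way. Then
\begin{equation}\label{split}
C(a,b)=\min_s\,\bigl(f_a(s)+f_b(s)\bigr).
\end{equation}

\begin{lem}\label{side}
The function $f_a$ is convex and piecewise linear with $O(n)$ pieces on a compact, possibly empty, interval. It can be computed in $O(n\log n)$ time. Afterwards a vector $h$ attaining a given finite value $f_a(s)$ can be found in $O(n)$ time.
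\end{lem}
\begin{proof}
Root $T'$ at $r$. Let $\chi_e=\varphi_e$ on $P(r,a)$ and $\chi_e=\psi_e$ elsewhere. Let $\iota_y$ be zero on $[0,U]$ for $y\ne a$, zero on $\{0\}$ for $y=a$, and $+\infty$ elsewhere. Then $f_a=f^r$, where
\[
f^y=\iota_y+\sum_{x\text{ child of }y}f^x\,\square\,\chi_{yx},\qquad
(f\,\square\,\chi)(s)=\min_\tau\,\bigl(f(s-\tau)+\chi(\tau)\bigr).
\]
Both operations preserve convexity, and the numbers of pieces at most add up. Thus $f^y$ has $O(n_y)$ pieces, where $n_y$ is the size of the subtree of $y$. If a domain becomes empty, then $f_a\equiv+\infty$ and we stop.

We evaluate the recursion by merging small lists into large ones, as Booth and Tarjan \cite{BT} do for series-parallel flows. A function is stored by the left end of its domain, its value there, and the list of its pieces, each with a length and a slope. The list is kept in a balanced search tree with subtree sums of the lengths and of the products of length and slope, and with lazy offsets for the slopes. In logarithmic time we can then split a list at a given abscissa or slope, concatenate two lists, add a constant to all slopes, and restrict the domain.

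To form $f\,\square\,\chi_e$, we add the left ends, add the values there, and insert the at most three pieces of $\chi_e$ into the list of $f$ in the order of slopes. This takes $O(\log n)$ time. We record the intervals that the inserted pieces occupy.

To add two functions with at most $k$ and $N$ pieces, $1\le k\le N$, we restrict them to their common domain and copy the first into an array. If it has one piece, we add its slope to the second list. Otherwise we split the second list at the median breakpoint of the first, treat both halves recursively, and concatenate. Level $j$ of this recursion has at most $2^j$ calls, whose lists contain at most $2N$ pieces altogether. By concavity of the logarithm the time is
\[
O\Bigl(\sum_{j\le\lceil\log_2k\rceil}2^j\log(2+2N/2^j)\Bigr)=O\bigl(k\log(1+N/k)\bigr).
\]
So a vertex whose two child subtrees have sizes $n_1\le n_2$ costs $O(n_1\log\frac{n_1+n_2}{n_1})$. Charge $\log\frac{n_1+n_2}{n_1}$ to each vertex of the smaller subtree. The charges of one vertex telescope to at most $\log n$, which gives the time bound.

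Finally, $h$ is found from the root downwards. Given $h_y$, an optimal $\tau=h_y-h_x$ for a child $x$ is the left end of the domain of $\chi_{yx}$ plus the total length of those parts of the intervals recorded for $yx$ that lie to the left of $h_y$.
\end{proof}

\noindent\textbf{Phase 2:} \textit{Treat many pairs at once.}\medskip

Let $S'\subseteq S$ have $q\ge2$ elements; initially $S'=S$. Since the degrees are at most three, some edge separates $S'$ into sets $A$ and $B$ of size at most $2q/3$, and such an edge can be found in $O(n)$ time. We split $T$ at one of its ends so that $A\subseteq T'$ and $B\subseteq T''$. By \eqref{split},
\[
\min_{a\in A,\,b\in B}C(a,b)=\min_s\Bigl(\min_{a\in A}f_a(s)+\min_{b\in B}f_b(s)\Bigr).
\]
Lemma \ref{side} yields all $q$ functions in $O(qn\log n)$ time. Their graphs consist of $O(qn)$ closed segments, some of which may be single points. The lower envelope of $N$ segments can be computed in $O(N\log N)$ time \cite{Hersh}. Each sum $f_a+f_b$ with a non-empty domain attains its minimum at the abscissa of a segment end, so it suffices to evaluate the two envelopes at these $O(qn)$ abscissae. Thus the best pair in $A\times B$ is found in $O(qn\log n)$ time.

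The remaining pairs are handled by recursion on $A$ and on $B$, always in the whole tree. There are $O(\log p)$ levels, and the sets on one level are disjoint. If all values are infinite, the problem is infeasible. Otherwise we recover $h$ for the best pair by Lemma \ref{side}, and give each edge the cheapest length allowed by Proposition \ref{pot}. We have proved the following result.

\begin{theo}\label{l1}
Under $l_1$-norm, the inverse $p$-maxian problem on a tree is solvable in $O(pn\log n\log p)$ time. In particular, $O(n\log n)$ time suffices for every fixed $p$.
\end{theo}

\section{The problem under Chebyshev norm}\label{s4}

A modification costs at most $\lambda\geq 0$ exactly when $\ell_e^-(\lambda)\le\tilde\ell_e\le\ell_e^+(\lambda)$ for all $e$, where
\[
\ell_e^-(\lambda)=\max\{\underline\ell_e,\ell_e-\lambda/c_e\},\qquad
\ell_e^+(\lambda)=\min\{\overline\ell_e,\ell_e+\lambda/c_e\}.
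\]
We call $\lambda$ \emph{feasible} if some lengths in these intervals make $S$ a $p$-maxian, and we look for the least feasible $\lambda$. Only the following property will be used.
\begin{itemize}
\item[(M)] The intervals $[\ell_e^-(\lambda),\ell_e^+(\lambda)]\subseteq[0,\infty)$ are non-empty and grow with $\lambda$. Their ends are right-continuous, piecewise affine with $O(1)$ given breakpoints, and constant from the last breakpoint on.
\end{itemize}

\subsection{A feasibility criterion}

In this subsection and the next, $\lambda$ is fixed, and $d^-,d^+$ are the distances under $\ell^-,\ell^+$. Let $K$ be a subtree with root $r$. The \emph{height} $H(y)$ of $y\in K$ is the largest $d^-(y,x)$ over the descendants $x$ of $y$ in $K$, including $y$ itself.

\begin{defi}[Admissible vertex]
A vertex $a\in S\cap K$ is \emph{admissible} for $(K,r)$ if
\begin{equation}\label{adm}
d^+(y,a)\ge H(y)
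\end{equation}
for all $y\in P(r,a)$. An admissible vertex that maximizes $d^+(r,a)$ is a \emph{best} vertex. The \emph{state} of $(K,r)$ is the pair $(H(r),g)$, where $g$ is this maximum.
\end{defi}

From now on a maximum over the empty set is $-\infty$. The next proposition replaces the enumeration of all pairs of $S$. Lengthening the chosen path and shortening all other edges as far as possible is the valid modification used in \cite{Nguyen}.

\begin{prop}[Two-sweep criterion]\label{sweep}
If $\lambda$ is feasible, then $(T,r)$ has an admissible vertex for every root $r$. Conversely, let $r$ be any vertex, let $a$ be a best vertex for $(T,r)$, and let $b$ be admissible for $(T,a)$. Then the lengths $\ell^+$ on $P(a,b)$ and $\ell^-$ elsewhere make $P(a,b)$ a longest path, so $\lambda$ is feasible.
\end{prop}
\begin{proof}
Let $\tilde\ell$ witness feasibility. By Theorem \ref{crit}, some $a\in S$ is farthest from $r$ under $\tilde\ell$. For $y\in P(r,a)$ and a descendant $x$ of $y$ we get $d^-(y,x)\le\tilde d(y,x)\le\tilde d(y,a)\le d^+(y,a)$. So $a$ is admissible.

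For the converse, let $m$ be the projection of $r$ onto $P(a,b)$. We claim that $d^+(m,b)\le d^+(m,a)$. Suppose not, and root $T$ at $r$. For $y\in P(r,m)$ we have $d^+(y,b)>d^+(y,a)\ge H(y)$. A vertex $y\in P(m,b)\setminus\{m\}$ has the same descendants for the roots $r$ and $a$, so $d^+(y,b)\ge H(y)$ holds there as well. Thus $b$ is admissible for $(T,r)$ and $d^+(r,b)>d^+(r,a)$, contrary to the choice of $a$.

Now let $x$ have projection $y$ onto $P(a,b)$. For the root $a$, the vertex $x$ is a descendant of $y$, whence $d^-(y,x)\le d^+(y,b)$. If $y\in P(m,b)$, then
\[
d^-(y,x)\le d^+(y,b)\le d^+(m,b)\le d^+(m,a)\le d^+(y,a).
\]
If $y\in P(m,a)\setminus\{m\}$, then $x$ is a descendant of $y$ for the root $r$, and again $d^-(y,x)\le d^+(y,a)$. Lemma \ref{long} completes the proof.
\end{proof}

\subsection{Testing feasibility on a contracted tree}

\begin{defi}[Cluster]
A \emph{cluster} is a subtree $K$ with two distinct vertices, its \emph{terminals}, such that no other vertex of $K$ is incident with an edge outside $K$. The \emph{skeleton} of a partition of $E$ into clusters is the tree in which every cluster is replaced by an edge between its terminals.
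\end{defi}

Single edges are clusters of \emph{depth} $1$. Let $K_1$ and $K_2$ belong to a partition and have terminals $u,m$ and $m,v$, respectively. We may merge them into a cluster $K=K_1\cup K_2$ in two situations.
\begin{itemize}
\item \emph{Compress}: $m$ has degree two in the skeleton. The terminals of $K$ are $u,v$.
\item \emph{Rake}: $v$ is a leaf of the skeleton. The terminals of $K$ are $u,m$.
\end{itemize}
We keep $K_1,K_2$ as the \emph{children} of $K$, with pointers in both directions. The depth of $K$ is one more than the larger depth of its children.

An \emph{orientation} $(u,v)$ of a cluster $K$ with terminals $u,v$ makes $u$ the root. We call $P(u,v)$ the \emph{spine}, write $\bar a$ for the projection of $a\in K$ onto it, and define
\begin{gather*}
D^\pm=d^\pm(u,v),\qquad H=H(u),\qquad t=\max_{y\in P(u,v)}\bigl(H(y)-d^+(y,v)\bigr),\\
\zeta(a)=d^+(\bar a,a)-d^-(\bar a,v),\\
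G(z)=\max\{d^+(u,a): a\text{ admissible for }(K,u),\ \zeta(a)\ge z\}.
\end{gather*}
Admissible vertices have $\zeta\ge0$, so the state of $(K,u)$ is $(H,g)$ with $g=G(0)$. We write $[x]_s=x$ if $x\ge s$, and $[x]_s=-\infty$ otherwise.

\begin{lem}\label{glue}
(i) Let two subtrees share only their root $r$ and have states $(H_1,g_1)$ and $(H_2,g_2)$. A vertex $a$ of either subtree is admissible for the union if and only if it is admissible for that subtree and $d^+(r,a)\ge H_0:=\max\{H_1,H_2\}$. The union has state $(H_0,[\max\{g_1,g_2\}]_{H_0})$.

(ii) Let $K$ have orientation $(u,v)$, let a subtree $B$ meet $K$ only in $v$, and let $(B,v)$ have state $(z,\gamma)$. A vertex $a\in K$ is admissible for $(K\cup B,u)$ if and only if it is admissible for $(K,u)$ and $\zeta(a)\ge z$. A vertex $a\in B$ is admissible for $(K\cup B,u)$ if and only if it is admissible for $(B,v)$ and $d^+(v,a)\ge t$. Hence $(K\cup B,u)$ has state
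\[
\bigl(\max\{H,D^-+z\},\ \max\{G(z),D^++[\gamma]_t\}\bigr).
\]
\end{lem}
\begin{proof}
In (i) only the height of $r$ changes. In (ii) the height of a spine vertex $y$ becomes $\max\{H(y),d^-(y,v)+z\}$, and all other heights are unchanged. For $a\in K$ the new conditions are $d^+(y,a)\ge d^-(y,v)+z$ for $y\in P(u,\bar a)$. Since $d^+\ge d^-$, they all follow from the one for $y=\bar a$, which is $\zeta(a)\ge z$. A vertex $a$ that is admissible for $(B,v)$ has $d^+(v,a)\ge z$, and so $d^+(y,a)\ge d^-(y,v)+z$ on the whole spine. The remaining conditions $d^+(y,v)+d^+(v,a)\ge H(y)$ say that $d^+(v,a)\ge t$.
\end{proof}

The function $G$ can have as many steps as $K$ has vertices of $S$, and we do not store it. Instead we keep a number that guides its evaluation. Call $a\in S\cap K$ \emph{semi-admissible} if \eqref{adm} holds for all $y\in P(u,a)$ outside the spine. A \emph{guide} is a value $Z$ such that
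\begin{itemize}
\item[(Z1)] $\zeta(a)\le Z$ for every admissible $a$;
\item[(Z2)] $Z=-\infty$, or $Z=\zeta(a)$ for some semi-admissible $a$.
\end{itemize}
For a single edge, the maximum of $\zeta$ over its ends in $S$ is a guide, and all quantities can be computed from their definitions in constant time. For a merged cluster we have the following formulas, in which an index refers to a child.

\medskip\noindent\emph{Compress, orientation $(u,v)$.} The children are oriented $(u,m)$ and $(m,v)$; the opposite orientation is symmetric. We have $\zeta=\zeta_1-D_2^-$ on $K_1$, $\zeta=\zeta_2$ on $K_2$, and
\begin{gather}
D^\pm=D_1^\pm+D_2^\pm,\qquad H=\max\{H_1,D_1^-+H_2\},\notag\\
t=\max\{t_1-D_2^+,t_2\},\qquad Z=\max\{Z_1-D_2^-,Z_2\},\notag\\
G(z)=\max\bigl\{G_1(\max\{H_2,z+D_2^-\}),\ D_1^++[G_2(z)]_{t_1}\bigr\}.\label{comp}
\end{gather}

\noindent\emph{Rake, orientation $(u,m)$.} The children are oriented $(u,m)$ and $(m,v)$. We have $\zeta=\zeta_1$ on $K_1$, $\zeta(a)=d^+(m,a)$ on $K_2$, and
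\begin{gather}
D^\pm=D_1^\pm,\qquad H=\max\{H_1,D_1^-+H_2\},\notag\\
t=\max\{t_1,H_2\},\qquad Z=\max\{Z_1,g_2\},\notag\\
G(z)=\max\bigl\{G_1(\max\{H_2,z\}),\ D_1^++[g_2]_{\max\{t_1,z\}}\bigr\}.\label{rake1}
\end{gather}

\noindent\emph{Rake, orientation $(m,u)$.} The children are oriented $(m,u)$ and $(m,v)$. We have $\zeta=\zeta_1$ on $K_1$, $\zeta(a)=d^+(m,a)-D_1^-$ on $K_2$, and
\begin{gather}
D^\pm=D_1^\pm,\qquad H=\max\{H_1,H_2\},\notag\\
t=\max\{t_1,H_2-D_1^+\},\qquad Z=\max\{Z_1,g_2-D_1^-\},\notag\\
G(z)=\max\bigl\{[G_1(z)]_{H_2},\ [g_2]_{\max\{H_1,z+D_1^-\}}\bigr\}.\label{rake2}
\end{gather}

Let us verify them. In each formula for $G$, the two terms are the maxima over the relevant vertices of $K_1$ and of $K_2$. They come from Lemma \ref{glue}(ii) in the first two cases and from Lemma \ref{glue}(i) in the third. The formulas for $H$ and $t$ follow from the heights described in the proof of that lemma; note that $d^-(y,m)+H_2-d^+(y,m)$ is largest for $y=m$. Property (Z1) holds because an admissible vertex of $K$ is admissible for a child that contains it. For (Z2), observe that merging changes no height outside the spine of $K$. So the vertex that attains $Z_1$, $Z_2$ or $g_2$ in the respective formula is semi-admissible in $K$.

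Formulas \eqref{rake1} and \eqref{rake2} make one recursive call, but \eqref{comp} makes two. The next lemma removes one of them, provided that $g':=G_1(H_2)$ is stored with $K$.

\begin{lem}\label{branch}
For a cluster obtained by compress and every real $z$,
\[
G(z)=\begin{cases}
G_1(\max\{H_2,z+D_2^-\})&\text{if }z>Z_2,\\[2pt]
\max\{g',\,D_1^++[G_2(z)]_{t_1}\}&\text{if }z\le Z_2.
\end{cases}
\]
\end{lem}
\begin{proof}
If $z>Z_2$, then $G_2(z)=-\infty$ by (Z1). Let $z\le Z_2$. The first term of \eqref{comp} is at most $g'$, so we may assume that $g'$ is finite. By Lemma \ref{glue}(ii), $g'=d^+(u,a)$ for a vertex $a\in K_1$ that is admissible for $(K,u)$. If $\zeta(a)\ge z$, the first term of \eqref{comp} equals $g'$ and we are done.

Otherwise, (Z2) gives a semi-admissible $b\in K_2$ with $\zeta(b)=Z_2\ge z>\zeta(a)$. Since $\bar a\in P(u,\bar b)$, this inequality reads
\begin{equation}\label{dom}
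d^-(\bar a,\bar b)+d^+(\bar b,b)>d^+(\bar a,a).
\end{equation}
We show that $b$ is admissible for $(K,u)$. For $y\in P(u,\bar a)$, inequality \eqref{dom} gives $d^+(y,b)>d^+(y,a)\ge H(y)$. For $y\in P(\bar a,\bar b)$ it gives
\begin{align*}
H(y)&\le H(\bar a)-d^-(\bar a,y)\le d^+(\bar a,a)-d^-(\bar a,y)\\
&<d^-(y,\bar b)+d^+(\bar b,b)\le d^+(y,b).
\end{align*}
The other vertices of $P(u,b)$ lie outside the spine, where \eqref{adm} holds by assumption. As $\zeta(b)\ge z$, the second term of \eqref{comp} is at least $d^+(u,b)>d^+(u,a)=g'$. Therefore both \eqref{comp} and the asserted maximum equal this second term.
\end{proof}

The \emph{record} of a merged cluster consists, for both orientations, of $D^\pm,H,t,Z,g$ and, after a compress, $g'$. With $g$ and $g'$ we store vertices that attain them. When we say that records are available, we include those of all merged clusters formed on the way.

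\begin{prop}\label{test}
Suppose that $E$ is partitioned into $k$ clusters of depth at most $i$ whose records are available. Then the record of a merge of two of them can be computed in $O(i)$ time, and the feasibility of $\lambda$ can be decided in $O(ki^2)$ time. Both procedures apply only additions, subtractions and comparisons to the lengths and records.
\end{prop}
\begin{proof}
By \eqref{rake1}, \eqref{rake2} and Lemma \ref{branch}, a value $G(z)$ and a vertex attaining it are found by descending into one child at each level. This takes $O(i)$ time, and a new record needs $O(1)$ such evaluations.

For the test, root the skeleton at a terminal $r$. Working upwards, compute for every skeleton vertex $v$ the state of the union of the clusters below it. At a leaf this is the state of the single vertex $v$, which is $(0,0)$ if $v\in S$ and $(0,-\infty)$ otherwise. Lemma \ref{glue} gives all other states with one evaluation of $G$ per cluster. So in $O(ki)$ time we find a best vertex $a$ for $(T,r)$, or learn that $\lambda$ is infeasible.

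The vertex $a$ need not be a terminal. Choose an edge at $a$. The clusters containing this edge form a chain $C_1\subset\dots\subset C_j$ with $j\le i$, which we find by following pointers. Temporarily replace $C_j$ by the edge $C_1$ and the siblings of $C_1,\dots,C_{j-1}$. This gives a partition into at most $k+i$ clusters in which $a$ is a terminal. A second sweep decides in $O((k+i)i)$ time whether $(T,a)$ has an admissible vertex. By Proposition \ref{sweep} this decides feasibility.
\end{proof}

In particular, the partition into single edges gives an $O(n)$ test, which also returns suitable lengths when $\lambda$ is feasible.

\subsection{Finding the optimal cost}

We first test $\alpha=0$ and the largest breakpoint $\beta$. If $\alpha$ is feasible, it is optimal. If $\beta$ is infeasible, the problem has no solution. Otherwise we start from the partition into single edges and maintain an open interval $I=(\alpha,\beta)$ with the following invariants.
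\begin{enumerate}
\item The value $\alpha$ is infeasible and $\beta$ is feasible.
\item For every edge in a merged cluster, $\ell_e^-$ and $\ell_e^+$ are affine on $I$.
\item Every numerical entry of a record is stored as an affine function of $\lambda$ or as $-\infty$. The record, including its vertices, is correct for all $\lambda\in I$.
\end{enumerate}
Thus Proposition \ref{test} can be applied to any $\mu\in I$, where a stored function is evaluated at $\mu$ only when it is needed. After such a test we set $\beta=\mu$ if $\mu$ is feasible and $\alpha=\mu$ otherwise. This preserves the invariants.

\medskip\noindent\textbf{Phase 1:} \textit{Contract the tree to one cluster.}\medskip

We proceed in rounds. At the start of round $i$ there are $k\ge2$ clusters, each of depth at most $i$.

We first select disjoint pairs of clusters. Fix a cyclic order of the edges at each vertex of the skeleton. A vertex of degree two proposes to compress its two edges. A leaf $v$ with neighbour $m$ proposes to rake $mv$ onto the next edge around $m$. At least half of the vertices of a tree have degree at most two, so there are at least $k/2$ proposals. An edge occurs in at most four of them: one made by each of its ends, and one for its predecessor around each end. Hence a proposal shares an edge with at most six others, and a greedy choice gives $j\ge k/14$ disjoint pairs in $O(k)$ time. The union of each pair is a cluster whatever happens to the other pairs, so any subset of these merges may be carried out.

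For each pair we start a \emph{job}. If a member of the pair is a single edge, the job first goes through the breakpoints of that edge, and \emph{waits} at a breakpoint as long as it lies in $I$. Then it computes the new record by Proposition \ref{test}, with affine functions in place of numbers. If it has to compare two different affine functions that agree at a point of $I$, it waits until this point has left $I$. Every other comparison has the same outcome throughout $I$ and is carried out at once. A job has at most $q=O(i)$ steps, and a finished job provides a record that satisfies the invariants.

We run every job until it finishes or waits. As long as more than $j/2$ jobs are waiting, we find the median of the points at which they wait in linear time, test it, update $I$, and resume the jobs. Each test removes at least half of these points from $I$, so at least $j/4$ jobs advance by a step. There are at most $qj$ steps in all, and hence at most $4q$ tests. We then carry out the merges of the finished jobs and discard the other jobs.

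Round $i$ takes $O(ki^3)$ time and performs at least $j/2\ge k/28$ merges. Consequently Phase 1 ends after $O(\log n)$ rounds, and its running time is
\[
O\Bigl(n\sum_{i\ge1}i^3(27/28)^{i-1}\Bigr)=O(n).
\]

\noindent\textbf{Phase 2:} \textit{Identify the least feasible value.}\medskip

Now $T$ is one cluster of depth $O(\log n)$, and a test takes $O(\log^2n)$ time. We run the test itself as a job with affine functions. Whenever it waits, we test the point in question and update $I$. This takes $O(\log^4n)$ time, and the answer of the job is valid for all $\lambda$ in the final interval $I$.

Suppose that the answer is ``feasible''. Then the job has found one pair $a,b$ such that, for every $\lambda\in I$, the lengths of Proposition \ref{sweep} make $P(a,b)$ a longest path. By right-continuity, the inequalities of Lemma \ref{long} also hold at $\lambda=\alpha$, although $\alpha$ is infeasible. So all of $I$ is infeasible. Since feasibility is monotone in $\lambda$, the optimal cost is $\beta$. One more $O(n)$ test at $\beta$, on the uncontracted tree, yields optimal lengths. This proves our main result.

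\begin{theo}\label{main}
For every $p\ge2$ and every family of intervals with property (M), the least feasible $\lambda$ and corresponding edge lengths can be found, or infeasibility detected, in deterministic $O(n)$ time. In particular, the inverse $p$-maxian problem on a tree under Chebyshev norm is solvable in $O(n)$ time, independently of $p$.
\end{theo}

The bound is optimal, since a solution consists of $n-1$ lengths. Property (M) also allows different costs for increasing and for decreasing an edge.

\section{The problem under Hamming distance}\label{s5}

Under bottleneck Hamming distance, a cost of at most $\lambda$ confines $\tilde\ell_e$ to $\{\ell_e\}$ if $\lambda<c_e$, and to $[\underline\ell_e,\overline\ell_e]$ if $\lambda\ge c_e$. These intervals have property (M), so Theorem \ref{main} applies.

\begin{theo}
Under bottleneck Hamming distance, the inverse $p$-maxian problem on a tree is solvable in $O(n)$ time, independently of $p$.
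\end{theo}

We turn to weighted sum Hamming distance. Assume first that the costs are integers, and let us decide whether an integer budget $B$ suffices. We try every pair $a,b\in S$. Let $a=y_0,\dots,y_k=b$ be the vertices of $P(a,b)$, and let the branch $T_i$ consist of the vertices with projection $y_i$. By Lemma \ref{long}, a modified edge may be set to its upper bound if it lies on $P(a,b)$, and to its lower bound otherwise.

Let $\eta_i(j)$ be the least value of $\max_{x\in T_i}\tilde d(y_i,x)$ that can be reached at cost at most $j$. All these values are found in $O(nB^2)$ time by working upwards in each branch: we decide whether an edge is modified, and we try every division of the budget when two subtrees are joined. We may assume that a solution which spends $j$ on $T_i$ gives it height $\eta_i(j)$.

The constraints from $a$ and from $b$ can be separated by guessing a highest branch. So we try every index $i^*$ and every amount $j^*$ spent on $T_{i^*}$, and put $\theta=\eta_{i^*}(j^*)$. We require that $\tilde d(a,y_{i^*})\ge\theta$ and that each $T_i$ with $i<i^*$ has height at most $\min\{\theta,\tilde d(a,y_i)\}$. We impose the symmetric conditions on the side of $b$. For the right guess these conditions are necessary. They are also sufficient by Lemma \ref{long}, because $\theta\le\tilde d(y_{i^*},b)\le\tilde d(y_i,b)$ for $i<i^*$, and symmetrically for $i>i^*$.

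For $i\le i^*$, let $\delta_i(j)$ be the largest $\tilde d(a,y_i)$ that can be reached by spending at most $j$ on $P(a,y_i),T_0,\dots,T_{i-1}$ while meeting the conditions for these branches. A larger distance from $a$ never violates a later condition. Hence $\delta_0\equiv0$ and, with $e=y_iy_{i+1}$,
\[
\delta_{i+1}(j)=\max\bigl\{\delta_i(j_1)+\ell_e+x(\overline\ell_e-\ell_e)\bigr\}.
\]
The maximum is over $x\in\{0,1\}$ and integers $j_1,j_2\geq0$ with $j_1+j_2+xc_e\le j$ and $\eta_i(j_2)\le\min\{\theta,\delta_i(j_1)\}$. The cost on the side of $a$ is the least $j$ with $\delta_{i^*}(j)\ge\theta$. We add $j^*$ and the corresponding cost on the side of $b$, and compare with $B$. The whole procedure is polynomial in $n$ and $B$, and a solution is obtained by backtracking.

For arbitrary costs we use the familiar rounding for knapsack problems \cite{IK}. Assume that the optimal value $\mathrm{OPT}$ is positive, and guess the largest cost $c$ of an edge modified by an optimal solution. Fix the lengths of all more expensive edges, and replace every other $c_e$ by $\lceil nc_e/(\varepsilon c)\rceil$. The rounded costs sum to at most $n(n/\varepsilon+1)$, so the rounded problem can be solved exactly in time polynomial in $n$ and $1/\varepsilon$. In the original units, rounding adds at most $\varepsilon c/n$ per edge. The solution found therefore costs at most $\mathrm{OPT}+\varepsilon c\le(1+\varepsilon)\mathrm{OPT}$.

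\begin{theo}
Under weighted sum Hamming distance, the inverse $p$-maxian problem on a tree has a fully polynomial time approximation scheme. For unit costs it is solvable exactly in polynomial time.
\end{theo}

\section{Conclusion}

Under Chebyshev norm and bottleneck Hamming distance, the inverse $p$-maxian problem on trees can be solved in optimal linear time for all $p\ge2$, compared with $O(p^2n\log n)$ in \cite{Nguyen,NV}. Under $l_1$-norm it can be solved in $O(pn\log n\log p)$ time, and under weighted sum Hamming distance it has a fully polynomial time approximation scheme. We do not know whether the $l_1$ problem admits a near-linear algorithm when $p$ is large. The two-sweep criterion does not apply there, because the edges compete for a common budget.

\end{document}
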